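# Can Descent Alone Forget? Certified Finetuning from Mini-Batch Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest way to unlearn is to finetune, that is, to continue stochastic gradient descent (SGD) on the retained data. When noise is added only to the final weights, finetuning has been certified only for strongly convex losses. On convex losses, the known certificate for rewinding needs noise or computation that grows with the length of training. We show that the randomness of the mini-batches can replace strong convexity.

Take any smooth convex problem with a bounded solution set and a nonsingular gradient covariance at one minimizer. For small enough step sizes, finetuning is $(\varepsilon,\delta)$-certified after a number of steps that does not grow with the length of training, using output noise proportional to the step size. The step count matches that of SGD with Gaussian noise injected at every iteration. The step count and the output noise are both optimal in the worst case, up to factors logarithmic in $1/\delta$. The proof steers one run toward the other by slightly biasing its batches and then removes the bias. The method also covers publicly known batches and nonconvex losses with shallow barriers.

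## 1. Introduction

An unlearning algorithm receives a trained model and a request to delete some of its training data (Cao & Yang, 2015). It is *certified* if its output is statistically indistinguishable from a model retrained without that data (Ginart et al., 2019; Guo et al., 2020). Many certificates require a modified optimizer, for example one that adds noise to every update. A *black-box* certificate applies to ordinary SGD and perturbs only the released weights.

Mu & Klabjan (2025b) analyze two black-box methods. Stochastic Descent-to-Delete (SGD-D2D) runs $K$ further steps on the retained data, and is the finetuning baseline used throughout the empirical literature. Stochastic Rewind-to-Delete (SGD-R2D) repeats the last $K$ of the $T$ training steps on the retained data.

Their analysis separates strongly convex losses from the rest. With strong convexity, both methods are certified, and rewinding needs a number of steps that stays bounded as $T$ grows. With convexity alone, gradient steps are merely nonexpansive. The noise for rewinding is then proportional to $T-K$, and there is no guarantee for descending. This leaves a basic question: does ordinary finetuning forget when the loss has no curvature to make it forget?

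We show that it does, because of mini-batch sampling. Let $\eta$ be the step size and $b$ the batch size. Suppose the centered per-sample gradients have norm at most $G$ and covariance at least $\nu^2I$. Let $W$ be the diameter of the domain or, without projection, the radius of the region where the excess loss is $O(\eta G^2/b)$. Define

$$
\tau=\frac{bW^2}{\eta^2\nu^2},\qquad r=\frac{\eta G^2}{b\nu}.\tag{1}
$$

We prove that SGD forgets its starting point at the exponential rate $1/\tau$, down to a distance of order $r$. Output noise at scale $r$ hides what remains.

The time $\tau$ is the optimal mixing time of SGD with *injected* Gaussian gradient noise of variance $\nu^2/b$ (Altschuler & Talwar, 2023). Proofs of that fact translate the noise distribution. Mini-batch noise cannot be translated, because it takes finitely many values and depends on the iterate. This is a real obstruction. We construct a convex problem on which SGD keeps a trace of one deleted sample, of size $r/6$, forever.

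Our contributions are the following.

- We certify SGD-D2D and SGD-R2D on convex losses, with or without projection. Neither $K$ nor the noise grows with $T$, and both depend only logarithmically on $1/\delta$.
- We prove matching worst-case lower bounds on $K$ and on the noise. A further lower bound determines the forgetting time of each individual problem, up to the noise ratio $G^2/\nu^2$.
- We show that two runs fed identical batches also approach each other, so the batches need not be secret.
- We certify finetuning on nonconvex losses whose average has shallow barriers.

**Table 1.** SGD-based certificates. The last column gives the output noise in units of $\sqrt{\log(1/\delta)}/\varepsilon$. Constants are omitted, and the first and last two rows are stated for a bounded domain. The last two rows assume nondegenerate gradient noise.

| Algorithm | Noise | Loss | Steps $K$ | Output noise |
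|---|---|---|---|---|
| Noisy SGD (Altschuler & Talwar, 2023) | Every step | Convex | $\tau\log(1/\delta)$ | None |
| SGD-D2D (Mu & Klabjan, 2025b) | End | $\mu$-strongly convex | $\tilde O(1/(\eta\mu))$ | $\propto\sqrt{\eta/\delta}$ |
| SGD-R2D (Mu & Klabjan, 2025b) | End | Convex | Any | $\eta Gm(T-K)/(n\delta)$ |
| D2D and R2D (Theorem 4.7) | End | Convex | $\tau\log(1/\delta)$ | $r$ |
| D2D and R2D (Theorem 4.10) | End | Nonconvex, barrier parameter $H$ | $\tilde O(e^{O(H)}\tau)$ | $r/\sqrt\delta$ |

## 2. Related Work

**Certified unlearning.** Full-batch descending is due to Neel et al. (2021), who treat convex losses by adding a strongly convex regularizer. Full-batch rewinding is due to Mu & Klabjan (2025a). The closest work is Mu & Klabjan (2025b). We use its algorithms and its principle of converting a coupling into a certificate. Its coupling matches batches whenever possible, as in the stability analysis of Hardt et al. (2016). Chien et al. (2024a,b) and Koloskova et al. (2025) go beyond strong convexity by injecting noise during the iterations. Van Waerebeke et al. (2026) speed up unlearning with forget-set gradients, again for strongly convex losses.

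**SGD as a Markov chain.** Known convergence results for constant-step SGD use strong convexity (Dieuleveut et al., 2020), noise with a density component (Yu et al., 2021), or separable losses (Shirokoff & Zaleski, 2024). Hermer et al. (2023) prove convergence for random averaged maps, but the limit may depend on the starting point. Hyland & Tople (2019) study empirically whether the randomness of SGD provides privacy. Das et al. (2026) identify $K\eta^2/b$ as a clock for forgetting initialization in deep networks, the same scaling as in (1). We know of no earlier forgetting rate for finite-sum SGD on general convex losses.

**Borrowed techniques.** Shifting the driving noise and paying for it in divergence underlies privacy amplification by iteration (Feldman et al., 2018). It also underlies generalized couplings for stochastic differential equations (Hairer et al., 2011; Butkovsky et al., 2020), from which we take the idea of removing the bias by a maximal coupling. Our final contraction argument follows Hairer & Mattingly (2011). Shumailov et al. (2021) and Thudi et al. (2022) observed that choosing batches can steer SGD. The new ingredient here is a rule for reweighting a finite dataset that steers as cheaply as a Gaussian shift at all distances above $r$.

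## 3. Algorithm

Let $\mathcal D$ contain $n$ samples. A request deletes a subset $Z$ of size $m$ and leaves $\mathcal D'=\mathcal D\setminus Z$. We write $\mathbb E_z$ for the uniform average over $\mathcal D'$, and define

$$
\mathcal L(\theta)=\mathbb E_z\,\ell(z;\theta),\qquad \zeta_z(\theta)=\nabla\ell(z;\theta)-\nabla\mathcal L(\theta).
$$

A batch $\mathcal B$ consists of $b$ samples drawn uniformly with replacement, and $g_{\mathcal B}$ is its average gradient. On a closed convex domain $\mathcal C\subseteq\mathbb R^d$, one SGD step is

$$
F_{\mathcal B}(\theta)=\Pi_{\mathcal C}\big(\theta-\eta g_{\mathcal B}(\theta)\big).
$$

**Definition 3.1.** Random variables $X,Y$ are $(\varepsilon,\delta)$-indistinguishable if $\mathbb P[X\in S]\le e^\varepsilon\mathbb P[Y\in S]+\delta$ for every measurable $S$, and likewise with $X$ and $Y$ exchanged.

**Definition 3.2.** An unlearning algorithm is $(\varepsilon,\delta)$-certified for a family of requests if, for each request in the family, its output is $(\varepsilon,\delta)$-indistinguishable from the output of learning on $\mathcal D'$.

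> **Algorithm 1 (Learning).** From a fixed $\theta_0\in\mathcal C$, take $T$ SGD steps on $\mathcal D$. Release $\theta_T+\xi$ with $\xi\sim\mathcal N(0,\sigma^2I)$.

> **Algorithm 2 (Unlearning).** Set $\theta''_0=\theta_T$ for D2D, or $\theta''_0=\theta_{T-K}$ for R2D. Take $K$ SGD steps on $\mathcal D'$. Release $\theta''_K+\xi'$ with $\xi'\sim\mathcal N(0,\sigma^2I)$.

We denote the retraining iterates by $\theta'_t$. Unless stated otherwise, a *run* means SGD on $\mathcal D'$. The biased sampling described below occurs only in the proofs.

## 4. Analyses

Throughout, $C$ denotes a sufficiently large absolute constant, $0<\varepsilon\le1$, and $0<\delta<1$. We have not optimized numerical constants.

**Assumption 4.1.** Each $\ell(z;\cdot)$ has an $L$-Lipschitz gradient on $\mathbb R^d$, and $\eta L\le3/2$.

**Assumption 4.2.** Each $\ell(z;\cdot)$ is convex on $\mathbb R^d$, and $\mathcal L$ has a minimizer $\theta^*$ on $\mathcal C$.

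We say that the noise is *nondegenerate at $\theta$* if

$$
\max_{z\in\mathcal D'}\|\zeta_z(\theta)\|\le G\qquad\text{and}\qquad\mathbb E_z\,\zeta_z(\theta)\zeta_z(\theta)^\top\succeq\nu^2I,
$$

where $\nu>0$. This implies $\nu\le G$.

**Assumption 4.3.** At least one of the following holds.

- (a) The noise is nondegenerate at every point of $\mathcal C$.
- (b) The noise is nondegenerate at $\theta^*$, and $\eta LG^2\le b\nu^2/2000$.

**Assumption 4.4.** We have $W\ge\eta G$. In addition, either $\mathcal C$ has diameter at most $W$, or $\mathcal C=\mathbb R^d$ and

$$
\mathcal L(\theta)-\mathcal L(\theta^*)\ge300\,\eta G^2/b\qquad\text{whenever }\|\theta-\theta^*\|\ge W.
$$

On $\mathbb R^d$, a finite $W$ exists whenever the solution set is bounded. Assumption 4.3(b) concerns a single point and allows unbounded gradients. For an unconstrained linear predictor, the covariance condition says that the samples with nonzero gradient at the optimum span the feature space. Some such condition is necessary, since finetuning never changes a coordinate that no retained loss depends on. The condition excludes interpolating models.

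We use the following form of the Gaussian mechanism, which is the conditioning step of Mu & Klabjan (2025b).

**Lemma 4.5.** Suppose $x$ and $y$ can be coupled so that $\mathbb P[\|x-y\|>\Sigma]\le\delta$. Then adding independent Gaussian noise with $\sigma=\Sigma\sqrt{2\log(1.25/\delta)}/\varepsilon$ makes them $(\varepsilon,2\delta)$-indistinguishable.

*Proof.* Apply the Gaussian mechanism (Dwork & Roth, 2014, Theorem A.1) to each pair $(x,y)$ at distance at most $\Sigma$, and average. The remaining pairs have probability at most $\delta$. ∎

The coupling is built as follows. Suppose two runs differ by $u$. We reweight the samples of one run by a relative amount $\kappa$, favoring gradients that move it toward the other run. This decreases $\|u\|^2$ by about $\eta\kappa\nu\|u\|$ per step. The two batches now disagree occasionally, which increases $\|u\|^2$ by about $\eta^2\kappa G^2/b$.

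Both effects are linear in $\kappa$. An arbitrarily weak bias therefore makes progress whenever $\|u\|\gg r$. The divergence from uniform sampling is only quadratic, namely $b\kappa^2$ per step. Closing a gap $W$ in $N$ steps thus costs a total divergence of order $\tau/N$. When this is small, the biased batches can be replaced by uniform ones.

### 4.1. Descending and Rewinding on Convex Losses

Our main result concerns SGD itself.

**Theorem 4.6.** Under Assumptions 4.1–4.4, let $x_0,y_0\in\mathcal C$ lie within distance $R$ of $\theta^*$. If

$$
K\ge C\tau\left(\frac RW+\log\frac2\delta\right),\tag{2}
$$

then the runs started at $x_0$ and $y_0$ can be coupled so that $\mathbb P[\|x_K-y_K\|>112r]\le\delta$.

*Proof.* See Appendix A.4.

**Theorem 4.7.** Suppose Assumptions 4.1–4.4 hold, with the same constants, for every request in a family. Suppose $\theta''_0$ and $\theta'_{T-K}$ each lie within distance $R$ of $\theta^*$ with probability at least $1-\delta/4$. If $K\le T$ satisfies (2), then SGD-D2D and SGD-R2D are $(\varepsilon,2\delta)$-certified with

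$$
\sigma=\frac{112\,\eta G^2}{b\nu}\cdot\frac{\sqrt{2\log(1.25/\delta)}}{\varepsilon}.
$$

*Proof.* Condition on $\theta''_0$ and $\theta'_{T-K}$. Couple the unlearning steps with the last $K$ retraining steps using Theorem 4.6 with failure probability $\delta/2$, enlarging $C$ accordingly. Then apply Lemma 4.5. ∎

On a bounded domain we can take $R=W$. The guarantee then does not depend on $T$, on $m$, or on the deleted losses. On $\mathbb R^d$, Lemma A.4 and Markov's inequality give, for every $t$,

$$
\|\theta'_t-\theta^*\|\le\|\theta_0-\theta^*\|+CW\log(2/\delta)
$$

with probability at least $1-\delta/4$. If $\mathcal D$ also satisfies the assumptions, the training run obeys the same bound around its own minimizer. So $R$ is again independent of $T$.

The unbounded saving $T-K$, which Mu & Klabjan (2025b) obtain under strong convexity, therefore extends to convex losses and needs no checkpoint. Their rewinding bound can still be smaller for short training runs or very small requests, and it does not need Assumption 4.3.

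By smoothness, the output noise raises the expected loss by at most $Ld\sigma^2/2$. With the other parameters fixed, this is $O(\eta^2)$. It is of lower order than the usual $O(\eta)$ error bound for constant-step SGD.

### 4.2. Lower Bounds on Steps and Noise

**Theorem 4.8.**

1. *(Steps, for each problem.)* Suppose Assumptions 4.1–4.3 hold with $\mathcal C=\mathbb R^d$ and $\eta L\le1/2$. Let $\|x_0-\theta^*\|=W$ and $\mathcal L(x_0)-\mathcal L(\theta^*)\le300\eta G^2/b$, and let $y_0=\theta^*$. If $K\le bW^2/(40000\,\eta^2G^2)$, then every coupling has $\mathbb P[\|x_K-y_K\|\ge W/2]\ge1/2$.

2. *(Steps, for a deletion.)* Let $\eta\nu\le W/100$ and $m/n\ge50\eta\nu/(bW)$, with $n-m$ positive and even. There is a problem satisfying Assumptions 4.1–4.4 with the following property. If $K\le\tau/2500$, $\sigma\le W/50$, and $T$ is large enough, then neither SGD-D2D nor SGD-R2D is $(1,0.1)$-certified.

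3. *(Noise.)* Let $d\ge48b$, $\nu=G/\sqrt d$, $\eta L=3/2$, $\varepsilon\le1/2$, and $\delta\le\varepsilon/4$. There is a problem satisfying Assumptions 4.1–4.4, with $m=1$, and a time $t_0$ with the following property. If unlearning starts from a training iterate of index at least $t_0$, then for every $K\ge1$, an $(\varepsilon,\delta)$ certificate requires $\sigma\ge r/(100\varepsilon)$.

*Proof.* See Appendix A.5.

Parts 2 and 3 match Theorem 4.7 up to its factors $\log(1/\delta)$ and $\sqrt{\log(1/\delta)}$. In this worst-case sense, rewinding a bounded number of steps has no advantage over descending.

Part 1 applies to the least $W$ allowed by Assumption 4.4, provided it exceeds $\eta G$. The forgetting time of a given problem, from distance $W$, then lies between $bW^2/(\eta G)^2$ and $bW^2/(\eta\nu)^2$ up to absolute constants. For example, suppose the excess loss is of order $\|\theta-\theta^*\|^p$ near the optimum, with $p\ge2$. Then the forgetting time is $\Theta(\eta^{-2+2/p})$ as $\eta\to0$. This interpolates between strongly convex and flat losses.

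The sampling scheme matters. In the problem of Part 2, full-batch finetuning does not move at all. With reshuffled epochs of equal batches, the updates cancel over each epoch, and the iterate stays within $O(\eta\nu n/b)$ of its start. When that distance is much smaller than $W$, only sampling with replacement forgets.

### 4.3. Public Mini-Batches

Definition 3.2 treats the batches as hidden, and the coupling above gives the two runs different batches. With more steps, identical batches suffice.

**Theorem 4.9.** Suppose Assumptions 4.1–4.4 hold and $\mathcal C$ has diameter at most $W$. If

$$
K\ge C\tau^2\log^3\!\left(2+\frac{W}{r\delta}\right),
$$

then any two runs that use the same batches satisfy $\mathbb P[\|x_K-y_K\|>448r]\le\delta$. For $T\ge K$, the certificate of Theorem 4.7 therefore holds with noise $4\sigma$ even if the last $K$ batches are released with the model.

*Proof.* See Appendix A.6.

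### 4.4. Descending on Nonconvex Losses

We now drop Assumption 4.2. The individual losses may be arbitrary smooth functions.

**Theorem 4.10.** Suppose Assumptions 4.1 and 4.3(a) hold and $\mathcal C$ has diameter at most $W$. Choose $\rho\in[0,L]$ so that $\mathcal L+\frac\rho2\|\cdot\|^2$ is convex, and set

$$
H=1+\frac{b\rho W^2}{\eta\nu^2}+\frac{L^2W^2}{\nu^2}.
$$

Suppose $\max\{\eta G,r\}\le\delta^2e^{-CH}W$ and

$$
T\ge K\ge e^{CH}\,\tau\log(W/r)\log(3/\delta).
$$

Then SGD-D2D and SGD-R2D are $(\varepsilon,2\delta)$-certified with

$$
\sigma=\frac{125\,r}{\varepsilon}\sqrt{\frac{2\log(1.25/\delta)}{\delta}}.
$$

*Proof.* See Appendix A.7.

The second term of $H$ compares the possible barrier height $\rho W^2$ with the noise level $\eta\nu^2/b$. If nonconvex losses have a convex average, this term vanishes and the theorem applies to all sufficiently small step sizes. Otherwise it allows shallow local minima, at which full-batch descent would stall. It does not certify finetuning for general deep networks. Some restriction on barriers is necessary, since a well whose walls are steeper than $G$ can trap small-step SGD forever.

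## 5. Conclusion

On convex losses, nondegenerate mini-batch noise makes SGD forget as fast as injected Gaussian noise of variance $\nu^2/b$. The price of its discreteness is one output perturbation at scale $\eta G^2/(b\nu)$, which cannot be avoided in general. Ordinary finetuning is therefore a certified unlearning method well beyond the strongly convex case.

## A. Proofs

### A.1. Overview

Appendix A.2 gives two helper lemmas, and Appendix A.3 constructs the biased batches. Appendix A.4 combines these to prove Theorem 4.6. Appendices A.5–A.7 prove the remaining theorems. For two runs we write $u_t=x_t-y_t$, and we set $\Sigma=112r$.

### A.2. Helper lemmas

**Lemma A.1.** Suppose Assumptions 4.1 and 4.2 hold. For any batch $\mathcal B$ and any $x,y,s\in\mathbb R^d$, let $u=x-y$ and $\Delta=g_{\mathcal B}(x)-g_{\mathcal B}(y)$. Then $\langle\Delta,u\rangle\ge0$ and

$$
\|u-\eta\Delta-s\|^2\le\|u\|^2-\frac\eta4\langle\Delta,u\rangle-2\langle u,s\rangle+7\|s\|^2.
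$$

In particular, $F_{\mathcal B}$ is nonexpansive.

*Proof.* Co-coercivity gives $\|\Delta\|^2\le L\langle\Delta,u\rangle$. Since $\eta L\le3/2$,

$$
\|\eta\Delta+s\|^2\le\tfrac76\eta^2\|\Delta\|^2+7\|s\|^2\le\tfrac74\eta\langle\Delta,u\rangle+7\|s\|^2.
$$

Expanding the square proves the inequality. For the last claim, take $s=0$ and use that projection is nonexpansive. ∎

**Lemma A.2 (Removing a bias).** Generate pairs of batches $(\mathcal B_t,\mathcal B'_t)$ for finitely many steps. Given the past, suppose $\mathcal B_t$ is uniform and the law of $\mathcal B'_t$ has KL divergence at most $b\kappa_t^2$ from uniform. Let $\Lambda\ge b\sum_t\mathbb E\kappa_t^2$, and call the two sequences $\omega$ and $\omega'$. Then there is a uniformly distributed sequence $\omega''$ such that:

1. $\mathbb P[\omega''\ne\omega']\le\sqrt{\Lambda/2}$.
2. If an event $E$ determined by $(\omega,\omega')$ has probability at least $1/2$, then $\mathbb P[E,\ \omega''=\omega']\ge\frac14e^{-4(\Lambda+1)}$.

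*Proof.* Let $P$ be the uniform law on sequences and $Q$ the law of $\omega'$. The chain rule and convexity of KL divergence give $\mathrm{KL}(Q\|P)\le\Lambda$. Given $(\omega,\omega')$, set $\omega''=\omega'$ with probability $\min\{1,P(\omega')/Q(\omega')\}$. Otherwise draw $\omega''$ from the normalization of $(P-Q)_+$. Then $\omega''\sim P$, and the first claim is Pinsker's inequality.

The negative part of $\log(Q/P)$ has $Q$-expectation at most $\mathbb E_Q[P/Q]\le1$. Its positive part therefore has expectation at most $\Lambda+1$. By Markov's inequality, $\log(Q/P)\le4(\Lambda+1)$ with probability at least $3/4$. This event meets $E$ with probability at least $1/4$, which proves the second claim. ∎

The sequences $\omega$ and $\omega''$ are both uniform, so they define a coupling of two ordinary runs.

### A.3. Steering with mini-batches

Call a point $y$ *good* if there are vectors $a_z$ with

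$$
\mathbb E_za_z=0,\qquad\|a_z\|\le G,\qquad\mathbb E_za_za_z^\top\succeq\nu^2I,\qquad\mathbb E_z\|\zeta_z(y)-a_z\|^2\le\nu^2/4.
$$

Under Assumption 4.3(a), every point of $\mathcal C$ is good, with $a_z=\zeta_z(y)$. Under 4.3(b) we will take $a_z=\zeta_z(\theta^*)$.

**Lemma A.3.** Let $y$ be good, $u\ne0$, and $0\le\kappa\le\nu/(bG)$. There is a pair of random batches $(\mathcal B,\mathcal B')$ such that $\mathcal B$ is uniform and $\mathcal B'$ has KL divergence at most $b\kappa^2$ from uniform. Moreover, $s=\eta(g_{\mathcal B'}(y)-g_{\mathcal B}(y))$ satisfies

$$
\mathbb E\langle u,s\rangle\ge\tfrac12\eta\kappa\nu\|u\|,\qquad\mathbb E\|s\|\le\tfrac32\eta\kappa G,\qquad\mathbb E\|s\|^2\le8\eta\kappa\nu r.
$$

*Proof.* Define

$$
h(z)=\frac{\langle u,a_z\rangle}{(\mathbb E_z\langle u,a_z\rangle^2)^{1/2}}.
$$

Then $\mathbb E_zh=0$, $\mathbb E_zh^2=1$, and $|h|\le G/\nu$. If $\pi$ is uniform on $\mathcal D'$, then $\pi'=(1+\kappa h)\pi$ is a probability distribution. It satisfies $\mathrm{KL}(\pi'\|\pi)\le\chi^2(\pi'\|\pi)=\kappa^2$.

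Let $(z,z')$ be a maximal coupling of $\pi$ and $\pi'$. On the event $z\ne z'$, the subprobability laws of $z$ and $z'$ are $\kappa h_-\pi$ and $\kappa h_+\pi$. Put $v=\zeta_{z'}(y)-\zeta_z(y)$, so that $\mathbb Ev=\kappa\,\mathbb E_z[h(z)\zeta_z(y)]$. Writing $\zeta_z(y)=a_z+(\zeta_z(y)-a_z)$ and using Cauchy–Schwarz gives

$$
\langle u,\mathbb Ev\rangle\ge\kappa(\nu-\nu/2)\|u\|,\qquad
\mathbb E\|v\|\le\kappa\,\mathbb E_z|h|\,\|\zeta_z(y)\|\le\tfrac32\kappa G.
$$

Similarly,

$$
\mathbb E\|v\|^2\le2\kappa\,\mathbb E_z|h|\,\|\zeta_z(y)\|^2\le4\kappa\Big(G^2+\frac G\nu\cdot\frac{\nu^2}4\Big)\le5\kappa G^2.
$$

Form the two batches from $b$ independent copies of $(z,z')$. Then $s$ is $\eta$ times the average of $b$ copies of $v$. This gives the divergence bound and the first two inequalities. Finally, since $\kappa\le1/b$,

$$
\mathbb E\|s\|^2\le\eta^2\Big(\tfrac94\kappa^2G^2+\frac{5\kappa G^2}b\Big)\le\frac{8\eta^2\kappa G^2}b=8\eta\kappa\nu r.\qquad∎
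$$

Now suppose the losses are convex, and let $u=x-y$. Set $x^+=F_{\mathcal B'}(x)$ and $y^+=F_{\mathcal B}(y)$. Before projection, their difference is $u-\eta(g_{\mathcal B'}(x)-g_{\mathcal B'}(y))-s$. Lemmas A.1 and A.3 give

$$
\mathbb E\|x^+-y^+\|^2\le\|u\|^2-\eta\kappa\nu(\|u\|-56r).
$$

By Jensen's inequality and concavity of the square root,

$$
\|u\|>\Sigma\quad\Longrightarrow\quad\mathbb E\|x^+-y^+\|\le\|u\|-\eta\kappa\nu/4.\tag{3}
$$

### A.4. Proof of Theorem 4.6

We first control a single run. Write

$$
\bar\zeta=g_{\mathcal B}(\theta^*)-\nabla\mathcal L(\theta^*),\qquad e_{\mathcal B}(y)=\langle g_{\mathcal B}(y)-g_{\mathcal B}(\theta^*),\,y-\theta^*\rangle,
$$

and let $e(y)=\mathbb E\,e_{\mathcal B}(y)$. We have $\mathbb E\bar\zeta=0$, $\|\bar\zeta\|\le G$, and $\mathbb E\|\bar\zeta\|^2\le G^2/b$. Since $\theta^*=\Pi_{\mathcal C}(\theta^*-\eta\nabla\mathcal L(\theta^*))$, Lemma A.1 with $s=\eta\bar\zeta$ yields

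$$
\|F_{\mathcal B}(y)-\theta^*\|^2\le\|y-\theta^*\|^2-\frac\eta4e_{\mathcal B}(y)-2\eta\langle y-\theta^*,\bar\zeta\rangle+7\eta^2\|\bar\zeta\|^2.\tag{4}
$$

**Lemma A.4.** Let $\psi(y)=\sqrt{W^2+\|y-\theta^*\|^2}$ and $V(y)=\exp(\psi(y)/(5W))$. Every run satisfies

$$
\mathbb EV(y_t)\le e^{-t/\tau}V(y_0)+6.
$$

*Proof.* If $\|y-\theta^*\|\le W$, then $V(y)\le3/2$. This settles the bounded case, so let $\mathcal C=\mathbb R^d$. Put $a=\eta^2G^2/(bW^2)$, which lies in $[1/\tau,1]$. By (4) and concavity of the square root,

$$
\frac{\psi(F_{\mathcal B}(y))-\psi(y)}W\le-\frac{\eta e_{\mathcal B}(y)}{8W\psi(y)}+B,\qquad B=\frac{-2\eta\langle y-\theta^*,\bar\zeta\rangle+7\eta^2\|\bar\zeta\|^2}{2W\psi(y)}.
$$

Because $\eta G\le W$, we have $|B|\le\frac92\eta\|\bar\zeta\|/W\le\frac92$. Also $\mathbb EB\le\frac72a$ and $\mathbb EB^2\le21a$.

If $\|y-\theta^*\|<W$, set $A=0$. Otherwise let $\bar y$ be the point at distance $W$ from $\theta^*$ on the segment to $y$, and set $A=\eta e_{\mathcal B}(\bar y)/(12W^2)$. Directional derivatives of a convex function are nondecreasing along the segment, so

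$$
e_{\mathcal B}(y)\ge\frac{\|y-\theta^*\|}W\,e_{\mathcal B}(\bar y).
$$

In this case we also have $\psi(y)\le\frac32\|y-\theta^*\|$. Hence, in both cases,

$$
0\le A\le\frac{\eta e_{\mathcal B}(y)}{8W\psi(y)},\qquad A\le\frac{\eta L}{12}\le\frac18.
$$

Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain

$$
\frac{\mathbb EV(F_{\mathcal B}(y))}{V(y)}\le\mathbb Ee^{(B-A)/5}\le1+\frac{3.5a-\mathbb EA}5+\frac{42a+\mathbb EA/4}{25}\le1+3a-\frac{\mathbb EA}6.
$$

If $\|y-\theta^*\|\ge W$, then $e(\bar y)\ge\mathcal L(\bar y)-\mathcal L(\theta^*)\ge300\eta G^2/b$. Thus $\mathbb EA\ge25a$ and the ratio is at most $1-a$. If $\|y-\theta^*\|<W$, then $(1+3a)V(y)\le(1-a)V(y)+6a$. So $\mathbb EV(F_{\mathcal B}(y))\le(1-a)V(y)+6a$ for every $y$, and iterating proves the lemma. ∎

**Lemma A.5.** Suppose $x_0,y_0$ lie within $20W$ of $\theta^*$, and let $N=\lceil400\cdot2^{17}\tau\rceil$. The two runs can be coupled so that $\mathbb P[\|u_N\|\le\Sigma]\ge1/2$.

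*Proof.* Set $\kappa=(8bN)^{-1/2}$. Since $N\ge\tau\ge bG^2/\nu^2$, this value is allowed in Lemma A.3. Whenever $y_t$ is good and $\|u_t\|>\Sigma$, use that lemma and give the biased batch to $x_t$. At all other times, give both runs the same uniform batch. The process $(y_t)$ is then an ordinary run.

*Most times are good.* Under Assumption 4.3(a), all times are good. Under 4.3(b), co-coercivity gives

$$
\mathbb E_z\|\zeta_z(y)-\zeta_z(\theta^*)\|^2\le\mathbb E_z\|\nabla\ell(z;y)-\nabla\ell(z;\theta^*)\|^2\le Le(y).
$$

So a point that is not good has $e(y)>\nu^2/(4L)$. Take expectations in (4) and sum over $t<N$. The expected number of times that are not good is at most

$$
\frac{4L}{\nu^2}\Big(\frac{4(20W)^2}\eta+\frac{28N\eta G^2}b\Big)\le24\cdot400\,\tau+\frac{112N}{2000}\le\frac N{16}.
$$

With probability at least $7/8$, at least $N/2$ times are therefore good.

*Few steering steps are needed.* Let $J$ count the steps that use Lemma A.3. The other steps do not increase the distance, so (3) gives $\frac14\eta\kappa\nu\,\mathbb EJ\le\|u_0\|\le40W$. Hence

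$$
\mathbb P[J\ge N/2]\le\frac{320W}{\eta\kappa\nu N}=320\sqrt{8\tau/N}\le\frac18.
$$

Once the distance is at most $\Sigma$, it stays so. Thus, if $\|u_N\|>\Sigma$, every good time was a steering step. It follows that $\mathbb P[\|u_N\|>\Sigma]\le1/4$.

*Removing the bias.* Apply Lemma A.2 with $\Lambda=bN\kappa^2=1/8$. Replacing the biased sequence by a uniform one changes it with probability at most $1/4$. ∎

*Proof of Theorem 4.6.* We couple the runs in blocks of $N$ steps. Let $(x,y)$ be the state at the start of a block, and define

$$
S=V(x)+V(y),\qquad\Psi=(48+S)\,\mathbf 1\{\|x-y\|>\Sigma\}.
$$

Write $S^+,\Psi^+$ for their values at the end of the block. Lemma A.4 gives $\mathbb ES^+\le S/4+12$ under any coupling. There are three cases.

- If $\|x-y\|\le\Sigma$, use identical batches. Then $\Psi^+=0$.
- If $\|x-y\|>\Sigma$ and $S\le48$, both points lie within $5W\log48\le20W$ of $\theta^*$. Use Lemma A.5. Then $\mathbb E\Psi^+\le24+S/4+12\le\frac34\Psi$.
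- If $\|x-y\|>\Sigma$ and $S>48$, use identical batches. Then $\mathbb E\Psi^+\le60+S/4\le\frac34\Psi$.

Use identical batches after the last full block. Initially $\Psi/48\le2e^{R/(5W)}$, so

$$
\mathbb P[\|u_K\|>\Sigma]\le2e^{R/(5W)}(3/4)^{\lfloor K/N\rfloor}.
$$

Under (2), this is at most $\delta$. ∎

### A.5. Proof of Theorem 4.8

**Part 1.** Let $\Gamma(\theta)=\mathcal L(\theta)-\mathcal L(\theta^*)$. Smoothness and convexity give $\mathbb E\|g_{\mathcal B}(\theta)-g_{\mathcal B}(\theta^*)\|^2\le2L\Gamma(\theta)$. Therefore $\mathbb E\|g_{\mathcal B}(\theta)\|^2\le4L\Gamma(\theta)+2G^2/b$. Conditionally on $x_t$,

$$
\begin{aligned}
\mathbb E\|x_{t+1}-x_0\|^2&\le\|x_t-x_0\|^2-2\eta\big(\Gamma(x_t)-\Gamma(x_0)\big)+4\eta^2L\Gamma(x_t)+2\eta^2G^2/b\\
&\le\|x_t-x_0\|^2+602\,\eta^2G^2/b.
\end{aligned}
$$

By Markov's inequality, $\mathbb P[\|x_K-x_0\|>W/4]\le16\cdot602/40000<1/4$. The same bound holds for the run from $\theta^*$, and a union bound finishes the proof.

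**Part 2.** Take $\mathcal C=[-W/2,W/2]$, $\theta_0=0$, and $\ell(z;\theta)=-z\theta$. Half of the retained samples equal $\nu$ and half equal $-\nu$. All deleted samples equal $\nu$. The assumptions hold with $G=\nu$. The retrained output is symmetric, so it is nonpositive with probability at least $1/2$.

During training, a batch mean has expectation $\mu=\nu m/n$. The distance $v_t=W/2-\theta_t$ to the right endpoint satisfies

$$
\mathbb E[v_{t+1}^2\mid v_t]\le v_t^2-2\eta\mu v_t+\eta^2(\mu^2+\nu^2/b).
$$

A fixed number of all-positive batches sends every state to that endpoint. The chain therefore converges in total variation to a stationary law. Under this law,

$$
\mathbb Ev\le\frac{\eta\mu}2+\frac{\eta\nu^2}{2b\mu}\le\frac W{200}+\frac W{100}.
$$

So for large $T$, both algorithms have $\mathbb E[W/2-\theta''_0]\le W/50$.

The unlearning updates have mean zero, and projection does not increase the distance to $\theta''_0$. Hence $\mathbb E(\theta''_K-\theta''_0)^2\le K\eta^2\nu^2/b\le(W/50)^2$. Including the output noise, the expected distance from the released point to $W/2$ is at most $3W/50$. The released point is thus nonpositive with probability at most $0.12$. Since $0.12e+0.1<1/2$, the certificate fails.

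**Part 3.** Let $\chi$ be the piecewise linear interpolant of $t^2/2$ on the grid $(G/b)\mathbb Z$. At a grid point, $\partial\chi(t)=[t-\frac G{2b},t+\frac G{2b}]$. Define

$$
f(\theta)=\max_{\|p\|\le G}\Big\{\langle p,\theta\rangle-\frac\eta3\|p\|^2-\frac\eta3\sum_{i=1}^d\chi(p_i)\Big\}.
$$

This is the conjugate of a $(2\eta/3)$-strongly convex function, so it is convex and $3/(2\eta)$-smooth. It is also coercive. The optimality condition for the maximum shows that

$$
\nabla f(\eta p+w')=p\quad\text{whenever }p\in(G/b)\mathbb Z^d,\ \ \|p\|\le G,\ \ \|w'\|_\infty\le\frac{\eta G}{6b}.\tag{5}
$$

Take $\mathcal C=\mathbb R^d$ and $\theta_0=0$. The retained samples are the $2d$ signed coordinate vectors of length $G$, with losses $\ell(z;\theta)=f(\theta)-\langle z,\theta\rangle$. Their noise covariance is $(G^2/d)I$ everywhere, so Assumptions 4.1–4.4 hold for some finite $W$. The one deleted sample has loss

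$$
\frac1{2\eta}\|\theta-w\|^2,\qquad w=\frac{\eta G}{6b}(1,\dots,1).
$$

Note that $r=\eta G\sqrt d/b$ and $\|w\|=r/6$.

Suppose the iterate is $\eta p+\lambda w$, with $p$ as in (5) and $\lambda\in[0,1]$. Let the next batch contain $k$ copies of the deleted sample, and let $\bar z$ be the sum of its retained samples divided by $b$. By (5), the next iterate is

$$
\eta\bar z+\lambda^+w,\qquad1-\lambda^+=(1-k/b)(1-\lambda),
$$

which has the same form. During retraining, $\lambda$ stays zero. During training, $\mathbb E(1-\lambda_t)=(1-1/n)^t$, so $\mathbb P[\lambda_t<1/2]\le\varepsilon/20$ for all $t$ beyond some $t_0$. During unlearning, $\lambda$ never changes.

Consider the coordinate of an iterate along $w/\|w\|$. The term $\eta\bar z$ contributes at most $\eta G/\sqrt d\le r/48$ in absolute value. Before noise is added, the retrained coordinate is therefore at most $r/48$. The unlearned coordinate is at least $3r/48$ whenever $\lambda\ge1/2$.

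Apply the certificate to the event that the released coordinate exceeds $r/48$. With $\Phi$ the standard normal distribution function,

$$
\Phi\Big(\frac r{24\sigma}\Big)\le\frac{e^\varepsilon}2+\delta+\frac\varepsilon{20}\le\frac12+0.95\,\varepsilon.
$$

Since $\Phi^{-1}$ is convex on $[1/2,1)$, we get $r/(24\sigma)\le2\varepsilon\,\Phi^{-1}(0.975)\le4\varepsilon$. ∎

### A.6. Proof of Theorem 4.9

Assume $W>4\Sigma$, since otherwise there is nothing to prove. Apply Theorem 4.6 with failure probability $\Sigma/W$. This gives an integer $N_1=O(\tau\log(W/\Sigma))$ such that, for all starting points,

$$
\|\mathbb Ex_{N_1}-\mathbb Ey_{N_1}\|\le2\Sigma.
$$

The means do not depend on the coupling, so this also holds for identical batches.

For identical batches, let $\tilde u$ be the difference just before projection. Co-coercivity and firm nonexpansiveness of the projection give

$$
\|u_t\|^2-\|u_{t+1}\|^2\ge\tfrac13\|\tilde u-u_t\|^2+\|u_{t+1}-\tilde u\|^2\ge\tfrac14\|u_{t+1}-u_t\|^2.
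$$

If $\|u_0\|>4\Sigma$, then by Cauchy–Schwarz,

$$
\frac{\|u_0\|}2\le\|u_0-\mathbb Eu_{N_1}\|\le\sum_{t<N_1}\mathbb E\|u_{t+1}-u_t\|\le\sqrt{4N_1\big(\|u_0\|^2-\mathbb E\|u_{N_1}\|^2\big)}.
$$

Distances never increase. So each block of $N_1$ steps multiplies $\mathbb E[\|u\|^2\mathbf 1\{\|u\|>4\Sigma\}]$ by at most $1-1/(16N_1)$. Therefore

$$
\mathbb P[\|u_K\|>4\Sigma]\le\Big(\frac W{4\Sigma}\Big)^2\exp\Big(-\frac{\lfloor K/N_1\rfloor}{16N_1}\Big)\le\delta.
$$

For the certificate, repeat the proof of Lemma 4.5, conditioning also on the shared batches. ∎

### A.7. Proof of Theorem 4.10

For $C$ large, the hypotheses imply $10H\eta G\le W$, $\eta LG\le\nu/6$, and $H\le\tau$. In particular, $\eta L\le1$.

**One step.** The function $\frac12\|\cdot\|^2-\eta\mathcal L$ is convex and $(1+\eta\rho)$-smooth, so its gradient is $(1+\eta\rho)$-Lipschitz. For a uniform batch, $\Delta=g_{\mathcal B}(x)-g_{\mathcal B}(y)$ has variance at most $L^2\|u\|^2/b$. Hence

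$$
\mathbb E\|u-\eta\Delta\|^2\le\big((1+\eta\rho)^2+\eta^2L^2/b\big)\|u\|^2\le(1+3H/\tau)\|u\|^2.
$$

Apply Lemma A.3 at the point $x$, with $\kappa=10H\|u\|/(\eta\nu\tau)$, and use identical batches if $u=0$. This value is allowed because $\kappa\le10H\eta\nu/(bW)\le\nu/(bG)$. Give the biased batch to $x$. Before projection, the new difference is $u-\eta\Delta-s$. Since $\|\Delta\|\le L\|u\|$,

$$
\begin{aligned}
\mathbb E\|u^+\|^2&\le(1+3H/\tau)\|u\|^2-\eta\kappa\nu\|u\|+3\eta^2LG\kappa\|u\|+8\eta\kappa\nu r\\
&\le(1-2H/\tau)\|u\|^2+80(H/\tau)\,r\|u\|\\
&\le(1-H/\tau)\|u\|^2+1600(H/\tau)\,r^2.
\end{aligned}
$$

Also $b\kappa^2=100H^2\|u\|^2/(\tau W^2)$. After $t$ such steps, the distance and the divergence bound in Lemma A.2 satisfy

$$
\mathbb E\|u_t\|^2\le e^{-Ht/\tau}\|u_0\|^2+1600r^2,\qquad
\Lambda\le\frac{100H\|u_0\|^2}{W^2}+160000H^2\,\frac t\tau\,\frac{r^2}{W^2}.\tag{6}
$$

**Bringing the runs together.** Let $N_2=\lceil2\tau\log(W/r)\rceil$. From any starting pair, (6) gives $\mathbb E\|u_{N_2}\|^2\le1601r^2$. So $\|u_{N_2}\|\le60r$ with probability at least $1/2$. The hypothesis on $r/W$ gives $\Lambda\le100H+1$. By the second part of Lemma A.2, two ordinary runs can be coupled to reach distance $60r$ with probability at least $e^{-410H}$.

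Set $K_0=N_2\lceil e^{410H}\log(3/\delta)\rceil$, which is at most $K$. Couple the first $K-K_0$ steps arbitrarily. Then repeat the attempt above in blocks of $N_2$ steps until it succeeds. All attempts fail with probability at most $\delta/3$.

**Keeping them together.** After the first success, steer for all remaining steps. By (6), $\mathbb E\|u_K\|^2\le5200r^2$. Hence $\|u_K\|>125r/\sqrt\delta$ with probability at most $\delta/3$. The divergence of this last stage is

$$
O\Big(e^{412H}\log\frac3\delta\cdot\frac{r^2}{W^2}\log\frac Wr\Big).
$$

We have $(r/W)^2\log(W/r)\le(r/W)^{3/2}\le\delta^3e^{-3CH/2}$, so the divergence is at most $2\delta^2/9$ for $C$ large. The first part of Lemma A.2 then removes the bias, with failure probability at most $\delta/3$.

Altogether, $\mathbb P[\|u_K\|>125r/\sqrt\delta]\le\delta$ for any starting pair. Apply this to $\theta''_0$ and $\theta'_{T-K}$, and use Lemma 4.5. ∎

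## B. Potential Future Directions

Three gaps remain. Theorem 4.9 needs about $\tau^2$ steps, and we do not know whether identical batches achieve the rate $1/\tau$. The noise lower bound uses $\eta L=3/2$ and Assumption 4.3(a), so less noise may suffice when $\eta L$ is small. Finally, overparameterized models have singular gradient covariance. A certificate for them would have to combine steering in the noisy directions with another way of forgetting in the rest.
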